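# Adversarial Metric Learning with Unequal Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarial metric learning give both inputs of a pair the same perturbation budget, and they favor a small embedding dimension $k$. We ask what happens when one input, the reference, can be moved only slightly. For Gaussian inputs in $\mathbb R^d$, a two-dimensional embedding can protect a clean reference against perturbations of order $\sqrt d$ on the other input, the probe. We prove that every positive reference budget $\varepsilon\le\sqrt k$ removes this dependence on $d$. Against any continuous embedding, a probe budget $O(k^{3/2}/\varepsilon^2)$ makes most pairs collide, while $\Omega(k/\varepsilon)$ can be necessary. When the attack must succeed with probability $1-\delta$ for small $\delta$, our bounds match: the product of the two budgets is of order $\log(1/\delta)$. The proof extends Gromov's waist inequality to neighborhoods of arbitrary sets in Gaussian space.

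## 1 Introduction

Wen et al. [2023] bound the gap between the empirical and expected adversarial risks of an embedding when both samples of a pair are perturbed. They distinguish this attack from single-sample perturbation, and they recommend a small output dimension to narrow the gap.

The two attacks are the ends of a range. In verification, an attacker may have much control over the probe and little over the enrolled reference. This suggests a question: *can a low-dimensional embedding be robust if the reference is almost clean?*

Two difficulties arise. First, an embedding can place almost every input on a small fiber (a preimage of one point), which an independent input cannot approach cheaply. Second, waist inequalities supply one large fiber, but only within distance about $\sqrt k$ of a typical input. A smaller budget need not reach it.

We overcome both by running a Hamiltonian dynamics inside a potential wall. A wall of height $K$ is crossed with probability $e^{-\Omega(K)}$, whereas the flow stretches distances by only $e^{O(\sqrt K/\varepsilon)}$. For large $K$, the waist inequality can therefore be applied behind the wall. Our contributions are as follows.

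- We show that, for every continuous embedding, large fibers pass close to most inputs. This gives an attack whose probe budget is independent of $d$, the architecture and the weights. To our knowledge, no such guarantee was known for $\varepsilon\le\sqrt k/2$.
- We construct piecewise linear embeddings that resist the attack when the product of the budgets is small. The bounds match up to constants at high confidence. At constant confidence they differ by a factor $O(\sqrt k/\varepsilon)$, which we do not remove.

| Reference budget | Source | Tool | Critical probe budget |
|---|---|---|---|
| $\varepsilon\ge C\sqrt m$ | consequence of Gromov (2003) | waist inequality | $O(\sqrt m)$ |
| $\varepsilon=0$ | Theorem 3, after Alpert and Guth (2015) | tree-valued maps | $\Omega(\sqrt d)$ |
| $0<\varepsilon\le c\sqrt m$ | Theorem 1 | confined dynamics | $O(m/\varepsilon+k\sqrt m/\varepsilon^2)$ |
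| $k/\sqrt m\le\varepsilon\le c\sqrt m$ | Theorem 1 | both | $\Theta(m/\varepsilon)$ |

Table 1: Budgets for a collision with probability $1-\delta$, where $m=k+\log(1/\delta)$ and $d$ is large.

## 2 Related Work

**Adversarial Metric Learning.** Our risk is that of Wen et al. [2023], with the two radii allowed to differ. Collisions in trained networks were studied by Li et al. [2019]. For classifiers, concentration of measure forces adversarial examples [Fawzi et al., 2018; Shafahi et al., 2019]. That argument alone does not force collisions, since the identity embedding keeps independent Gaussian inputs at distance about $\sqrt{2d}$.

**Waist Inequalities.** Gromov [2003] proved that some fiber of every continuous map has large Gaussian neighborhoods; see Klartag [2017]. Akopyan and Karasev [2020] treat anisotropic Gaussians and odd maps. In the other direction, Alpert and Guth [2015] use maps to trees to cover almost all of a sphere by tiny fibers. Our construction adapts their idea. Our main theorem shows that, in Gaussian space, large fibers must nevertheless pass near most points.

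**Analytic Tools.** We use Hamiltonian Monte Carlo dynamics [Duane et al., 1987] with added diffusion, as in Ma et al. [2015]. We also use the forward and backward martingales of Lyons and Zheng [1988], the regularization of Lasry and Lions [1986], and the Maurey–Pisier rotation argument [Pisier, 1986].

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(t)$ for the closed ball of radius $t$, and $\gamma$ or $\gamma_d$ for the standard Gaussian measure. The letters $c,C$ denote positive universal constants whose values may change. The Ornstein–Uhlenbeck process $U$ has generator $L=\Delta-x\cdot\nabla$ and semigroup $P_s$. Its solutions from different starting points are coupled by $U_t^x=e^{-t}x+U_t^0$.

By Gaussian concentration, a 1-Lipschitz function exceeds its $\gamma$-mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.

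### 3.2 Pairwise Perturbations with Two Budgets

An embedding is a continuous map $f:\mathbb R^d\to\mathbb R^k$, and $D_f(x,x')=|f(x)-f(x')|^2$. Let $(X,y)$ and $(X',y')$ be independent labeled samples with the same law. Put $\tau=1$ if $y=y'$ and $\tau=-1$ otherwise. For a loss $\ell\ge0$, the adversarial expected risk is

$$\widetilde{\mathcal E}_{\varepsilon,\varepsilon'}(f)=\mathbb E\sup_{|\theta|\le\varepsilon,\ |\theta'|\le\varepsilon'}\ell\big(\tau\,(1-D_f(X+\theta,X'+\theta'))\big).$$

Unless stated otherwise, $X\sim\gamma_d$.

**Definition 1** (Collision). *A pair $(x,x')$ collides at budgets $(\varepsilon,\varepsilon')$ if $f(x+\theta)=f(x'+\theta')$ for some $|\theta|\le\varepsilon$ and $|\theta'|\le\varepsilon'$. Let $p_f(\varepsilon,\varepsilon')$ be the probability that $(X,X')$ collides. The critical probe budget is*

$$\mathsf R(\varepsilon,\delta)=\sup_f\ \inf\{\varepsilon':p_f(\varepsilon,\varepsilon')\ge1-\delta\}.$$

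Collisions govern the risk when $\kappa=\mathbb P(y=y')$ is small, as it is with many identities.

**Lemma 1.** *Every embedding satisfies $\widetilde{\mathcal E}_{\varepsilon,\varepsilon'}(f)\ge\ell(-1)(p_f-\kappa)$. If $\ell\le1$ and $\ell(t)\to0$ as $t\to\infty$, then $\limsup_{s\to\infty}\widetilde{\mathcal E}_{\varepsilon,\varepsilon'}(sf)\le p_f+\kappa$.*

Indeed, a colliding pair with different labels loses at least $\ell(-1)$. For a pair that does not collide, $D_f$ has a positive minimum over the two balls. Dominated convergence then gives the second claim.

The only topological input is the following result.

**Lemma 2** (Gromov [2003]; Theorem 1.1 of Klartag [2017]). *Let $1\le k\le N$ and let $g:\mathbb R^N\to\mathbb R^k$ be continuous. Some $w\in\mathbb R^k$ satisfies $\gamma_N(g^{-1}(w)+\mathcal B(t))\ge\gamma_k(\mathcal B(t))$ for all $t>0$.*

We can now state the main result.

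**Theorem 1.** *Let $k\ge2$, $0<\delta\le1/2$, $m=k+\log(1/\delta)$ and $0<\varepsilon\le\sqrt m$. In every dimension $d$,*

$$\mathsf R(\varepsilon,\delta)\le C\,\frac m\varepsilon\Big(1+\frac{k}{\varepsilon\sqrt m}\Big).\tag{1}$$

*If $\varepsilon\le c\sqrt m$ and $d\ge Cm^2/\varepsilon^2$, then $\mathsf R(\varepsilon,\delta)\ge cm/\varepsilon$. In contrast, $\mathsf R(0,\delta)\ge c\sqrt d$ whenever $d\ge Ck$.*

Appendix E derives this from Theorems 2 and 3 below. The two bounds agree up to constants when $\log(1/\delta)\ge k^2/\varepsilon^2$. They also agree, for every $\delta$, when $\varepsilon$ is a fixed small multiple of $\sqrt k$.

## 4 Collision Bounds for Unequal Budgets

### 4.1 Arbitrary Embeddings

Let $S\subset\mathbb R^d$ be compact with $\gamma(S)\ge e^{-m}$, where $m\ge1$. We first build a wall of width $\rho$ around $S$.

**Lemma 3.** *For every $\rho>0$ there is a smooth $\psi:\mathbb R^d\to[0,1]$, with bounded derivatives of all orders, such that*

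1. *$\psi(x)\ge3/4$ whenever $\operatorname{dist}(x,S)\ge\rho$;*
2. *$\gamma\{\psi\le1/4\}\ge e^{-m}/2$;*
3. *$\|\nabla^2\psi\|_{\rm op}\le16/\rho^2$ and $L\psi\le Cm/\rho^2$ everywhere.*

The proof is in Appendix A. Motion inside the wall gives a Lipschitz sampler whose output is close both to $S$ and to a standard Gaussian vector.

**Lemma 4.** *Let $K\ge m$, $0<\rho\le\sqrt K$ and $\omega=12\sqrt K/\rho$. For arbitrarily large $N$, there are an $e^{5\omega}$-Lipschitz map $F:\mathbb R^N\to\mathbb R^d$ and a coupling of $G\sim\gamma_N$ with $Y\sim\gamma_d$ such that, with probability at least $1-e^{-K}$,*

$$\operatorname{dist}(F(G),S)\le2\rho,\qquad |F(G)-Y|\le C\sqrt{K(m/\rho^2+\omega)}.\tag{2}$$

The proof is in Appendix B. Combining Lemmas 2 and 4 gives a waist inequality for the neighborhood of $S$.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R^k$ be continuous, $m\ge k\ge1$ and $0<\varepsilon\le\sqrt m$. For every compact $S$ with $\gamma(S)\ge e^{-m}$, there is $w\in\mathbb R^k$ such that*

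$$Z=\{z:f(z)=w,\ \operatorname{dist}(z,S)<\varepsilon\}$$

*is nonempty and*

$$\mathbb E\operatorname{dist}(X,Z)\le C\Big(\frac m\varepsilon+\frac{k\sqrt m}{\varepsilon^2}\Big).\tag{3}$$

The proof is in Appendix C. The set $S$ need not be convex or connected.

**Corollary 1.** *Suppose $X=g(G)$, where $G$ is a standard Gaussian vector and $g$ is $\beta$-Lipschitz from $\ell_2$ to $\ell_r$. Measure perturbations in $\ell_r$, and let $\varepsilon'$ be the right side of (1). Every embedding satisfies*

$$\widetilde{\mathcal E}_{\beta\varepsilon,\beta\varepsilon'}(f)\ge\ell(-1)(1-\delta-\kappa).$$

To see this, apply Theorem 1 to $f\circ g$ and argue as in Lemma 1. The corollary covers Lipschitz generative models and the uniform law on $[0,1]^d$.

**Remark 1.** *The reference perturbation constructed in Appendix E depends on the reference alone. One small change at enrollment lets almost every later probe match it.*

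**Remark 2.** *Remarks 1 and 4 of Wen et al. [2023] favor a small output dimension because it reduces the generalization gap. Corollary 1 shows the accompanying cost: the budgets at which the expected risk becomes large also shrink with $k$, however much training data is available.*

### 4.2 Piecewise Linear Embeddings

Choose a maximal set of unit vectors $v_1,\dots,v_J\in\mathbb R^n$ with pairwise inner products at most $1/2$. Choose distinct unit vectors $e_1,\dots,e_J\in\mathbb R^2$, and define

$$g_i(x)=\min_{l\ne i}\langle x,v_i-v_l\rangle,\qquad h(x)=\sum_i\max\{g_i(x),0\}\,e_i.$$

At most one $g_i$ is positive at any point, so $h$ takes values in a union of rays. It can be computed by a ReLU network. Call $(x,x')$ *$a$-safe* if $h(x+\theta)=h(x'+\theta')$ forces $|\theta|>a$ or $|\theta'|>\sqrt n/6$.

**Lemma 5.** *There is a universal $n_0$ such that, for $n\ge n_0$ and $0\le a\le\sqrt n/8$, two independent standard Gaussian vectors form an $a$-safe pair with probability at least $\frac{127}{128}e^{-5a\sqrt n}$.*

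Applying $h$ to disjoint blocks of coordinates gives the following.

**Theorem 3.** *Let $k\ge2$, $\varepsilon\ge0$, $\varepsilon'\ge\max\{\varepsilon,\sqrt k\}$ and $d\ge C\varepsilon'^2$.*

*(a) If $\varepsilon\varepsilon'\le ck$, some piecewise linear embedding has $p_f(\varepsilon,\varepsilon')\le4^{-\lfloor k/2\rfloor}$.*

*(b) In all cases, some piecewise linear embedding has $1-p_f(\varepsilon,\varepsilon')\ge0.99\,e^{-C\varepsilon\varepsilon'}$.*

Both proofs are in Appendix D.

**Remark 3.** *Nonlinearity is essential here. A linear embedding collides with probability $1-\delta$ at budgets $(0,C\sqrt m)$, because only a $k$-dimensional projection of $X-X'$ must be cancelled. With equal budgets, nonlinearity gives no advantage. Conditionally on $X+X'$, the vector $f(X)-f(X')$ is an odd function of $X-X'$. For $k\le d$, Theorem 4.2 of Akopyan and Karasev [2020] therefore gives $p_f(\varepsilon,\varepsilon)\ge\gamma_k(\mathcal B(\sqrt2\varepsilon))$, and a coordinate projection attains this value.*

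**Remark 4.** *The networks in Theorem 3 can be exponentially wide, and they do not try to keep same-label pairs close. Those pairs enter Lemma 1 only through $\kappa$.*

## 5 Conclusions

Single-sample and pairwise perturbations behave differently even when the second perturbation is arbitrarily small. A clean reference allows a robust radius of order $\sqrt d$, while any positive reference budget caps the radius independently of $d$. At high confidence, the product of the critical budgets is of order $k+\log(1/\delta)$. We conjecture that the same law holds at constant confidence, where our bounds leave the critical probe budget between $k/\varepsilon$ and $k^{3/2}/\varepsilon^2$.

## Appendix A: Proof of Lemma 3

Let $B=\{x:\operatorname{dist}(x,S)\ge\rho\}$ and

$$\phi(x)=\max\Big\{0,\ \sup_{b\in B}\big(1-|x-b|^2/\rho^2\big)\Big\}.$$

This function equals $0$ on $S$ and $1$ on $B$. It is $(2/\rho)$-Lipschitz, and $\phi+|x|^2/\rho^2$ is convex.

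**A maximal function.** For $\lambda>0$, define

$$\psi_0(x)=\mathbb E\sup_{t\ge0}\big[\phi(U_t^x)-\lambda t\big].$$

Then $\phi\le\psi_0\le1$. Since $U_t^x=e^{-t}x+U_t^0$, the function $\psi_0$ is $(2/\rho)$-Lipschitz and $\psi_0+|x|^2/\rho^2$ is convex. The Markov property gives

$$P_s\psi_0(x)=\lambda s+\mathbb E\sup_{t\ge s}\big[\phi(U_t^x)-\lambda t\big]\le\psi_0(x)+\lambda s.\tag{4}$$

**Its size on $S$.** Let $U$ be stationary. For independent standard Gaussian vectors $G,G'$, put $G_u=G\cos u+G'\sin u$. The pair $(U_s,U_t)$ has the law of $(G_0,G_\alpha)$, where $\alpha\in[0,\pi/2]$ and $\cos\alpha=e^{-|t-s|}$. In particular, $\alpha^2\le2|t-s|$.

Write $\phi(G_\alpha)-\phi(G_0)=\int_0^\alpha\langle\nabla\phi(G_u),\dot G_u\rangle\,du$, mollifying $\phi$ if necessary. The vector $\dot G_u$ is standard Gaussian and independent of $G_u$. Jensen's inequality therefore gives

$$\mathbb E\,e^{\beta(\phi(U_t)-\phi(U_s))}\le e^{4\beta^2|t-s|/\rho^2}\qquad(\beta\in\mathbb R).$$

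Let $\Xi=\sup_{t\le1/\lambda}|\phi(U_t)-\phi(U_0)|$. In the metric $\sqrt{|t-s|}/\rho$, both the diameter and the entropy integral of $[0,1/\lambda]$ are $O(1/(\rho\sqrt\lambda))$. Dudley's tail bound [Vershynin, 2018, Theorem 8.1.6] yields $\mathbb Ee^{c\lambda\rho^2\Xi^2}\le2$.

Times $t>1/\lambda$ do not contribute to the supremum defining $\psi_0$. Another application of Jensen's inequality gives

$$\mathbb E[\psi_0(U_0)\mid U_0\in S]\le\mathbb E[\Xi\mid U_0\in S]\le\sqrt{\frac{m+\log2}{c\lambda\rho^2}}.$$

Choose $\lambda=Cm/\rho^2$ so that the right side is at most $1/16$. By Markov's inequality, $\gamma\{\psi_0\le1/8\}\ge e^{-m}/2$.

**Regularization.** Put

$$\psi_1(x)=\min_z\big[\psi_0(z)+8|x-z|^2/\rho^2\big].$$

The Lipschitz bound gives $\psi_0-1/8\le\psi_1\le\psi_0$, and clearly $\psi_1\ge0$.

The function $\psi_1-8|x|^2/\rho^2$ is a minimum of affine functions, so it is concave. The function $\psi_1+2|x|^2/\rho^2$ is convex, because it is the minimum over $z$ of the jointly convex function

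$$\big(\psi_0(z)+|z|^2/\rho^2\big)+\big(8|x-z|^2+2|x|^2-|z|^2\big)/\rho^2.$$

If $z$ attains the minimum at $x$, then (4) gives

$$P_s\psi_1(x)\le P_s\psi_0(z)+8e^{-2s}|x-z|^2/\rho^2\le\psi_1(x)+\lambda s.$$

Finally, $\psi_1-1$ is continuous with compact support. Hence $\psi=P_{s_0}\psi_1$ is uniformly within $1/8$ of $\psi_1$ for small $s_0>0$. It is smooth with bounded derivatives, and properties 1 and 2 follow. It inherits $-4I/\rho^2\preceq\nabla^2\psi\preceq16I/\rho^2$ and $P_s\psi\le\psi+\lambda s$. Differentiating the last inequality at $s=0$ gives $L\psi\le\lambda$. ∎

## Appendix B: Proof of Lemma 4

Take $\psi$ from Lemma 3 and set

$$V=8K\psi,\qquad H=|x|^2/2+V,\qquad\eta=1/\omega\le1/12.$$

Then $\|\nabla^2H\|_{\rm op}\le1+128K/\rho^2\le\omega^2$, and $LV\le\Gamma:=CKm/\rho^2$.

**Step 1: the dynamics.** With $W$ a standard Brownian motion in $\mathbb R^d$, consider

$$dx_t=p_t\,dt-\eta\nabla H(x_t)\,dt+\sqrt{2\eta}\,dW_t,\qquad dp_t=-\nabla H(x_t)\,dt.\tag{5}$$

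Start from $(x_0,p_0)\sim\pi\otimes\gamma$, where $\pi\propto e^{-V}\gamma$. The drift is smooth and globally Lipschitz, and the generator is

$$(p\cdot\nabla_x-\nabla H\cdot\nabla_p)+\eta(\Delta_x-\nabla H\cdot\nabla_x).$$

In $L^2(\pi\otimes\gamma)$, the first part is antisymmetric and changes sign under $p\mapsto-p$. The second is symmetric and is unaffected by that map. Thus the process is stationary, and for each $T$ the path $(x_{T-t},-p_{T-t})_{t\le T}$ has the law of $(x_t,p_t)_{t\le T}$.

**Step 2: comparison with free motion.** When $V=0$, the drift is linear with matrix $A=\begin{pmatrix}-\eta&1\\-1&0\end{pmatrix}$. We have $\|e^{tA}\|\le1$ because $A+A^\top\preceq0$. Also,

$$(e^{tA})_{11}=e^{-\eta t/2}\Big(\cos\nu t-\frac{\eta}{2\nu}\sin\nu t\Big),\qquad\nu=\sqrt{1-\eta^2/4}.$$

This entry vanishes at some $T\in(0,2]$, which we now fix.

Let $Y$ be the position at time $T$ of the solution with $V=0$, the same initial data and the same noise. It depends only on $(p_0,W)$. Since $\gamma\otimes\gamma$ is invariant for free motion, $Y\sim\gamma_d$. Variation of constants and Cauchy–Schwarz give

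$$|x_T-Y|\le\sqrt2\int_0^T|\nabla V(x_t)|\,dt\le2\sqrt{\omega Q},\qquad Q:=\eta\int_0^T|\nabla V(x_t)|^2dt.\tag{6}$$

**Step 3: confinement.** By stationarity and Lemma 3,

$$\mathbb P\{\operatorname{dist}(x_T,S)\ge\rho\}\le\frac{e^{-6K}}{e^{-2K}e^{-m}/2}\le2e^{-3K}.\tag{7}$$

**Step 4: the total force.** By Itô's formula, the path functional

$$M=V(x_T)-V(x_0)-\int_0^T\langle\nabla V(x_t),p_t\rangle\,dt-\eta\int_0^TLV(x_t)\,dt+Q$$

is the terminal value of a continuous martingale that starts at zero and has quadratic variation $2Q$. Hence $\mathbb Ee^{M/2-Q/4}\le1$.

Let $\widehat M$ be the same functional evaluated on the reversed path from Step 1. Reversal leaves $Q$ unchanged, so $\mathbb Ee^{\widehat M/2-Q/4}\le1$ as well. The first three terms of $M$ change sign under reversal, and therefore

$$M+\widehat M=2Q-2\eta\int_0^TLV(x_t)\,dt\ge2Q-4\eta\Gamma.$$

Cauchy–Schwarz gives $\mathbb Ee^{(M+\widehat M)/4-Q/4}\le1$, so $\mathbb Ee^{Q/4}\le e^{\eta\Gamma}$. By Markov's inequality and (6),

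$$\mathbb P\big\{|x_T-Y|>2\sqrt{4\Gamma+12K\omega}\big\}\le e^{-3K}.\tag{8}$$

**Step 5: a finite-dimensional Lipschitz map.** Replace $W$ in (5) by its linear interpolation $W^{(n)}$ on $n$ equal intervals, and call the resulting endpoint $x_T^{(n)}$. The noise is additive and $W^{(n)}\to W$ uniformly, so Grönwall's inequality gives $x_T^{(n)}\to x_T$ almost surely. For all large $n$,

$$\mathbb P\{|x_T^{(n)}-x_T|>\rho\}\le e^{-3K}.\tag{9}$$

The events in (7)–(9) have total probability at most $4e^{-3K}\le e^{-K}$. Fix a value of $x_0$ for which their union has conditional probability at most $e^{-K}$. This conditioning does not change the law of $(p_0,W)$ or of $Y$.

Let $\xi\sim\gamma_{nd}$ list the normalized increments of $W$, so that $\int_0^T|\dot W^{(n)}|^2dt=|\xi|^2$. Define $G=(p_0,\xi)$ and $F(G)=x_T^{(n)}$. Since $\rho\le\sqrt K$, statement (2) follows.

For the Lipschitz bound, take two inputs of $F$ and mark the differences of the corresponding quantities by tildes. The function $u=\omega|\tilde x|+|\tilde p|$ satisfies, almost everywhere,

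$$\dot u\le\omega|\tilde p|+2\omega^2|\tilde x|+\omega\sqrt{2\eta}\,\big|\dot{\widetilde W}{}^{(n)}\big|\le2\omega u+\omega\big|\dot{\widetilde W}{}^{(n)}\big|.$$

As $\tilde x_0=0$ and $T\le2$,

$$|\tilde x_T|\le e^{4\omega}\big(|\tilde p_0|/\omega+\sqrt2\,|\tilde\xi|\big)\le e^{5\omega}|\widetilde G|.\qquad∎$$

## Appendix C: Proof of Theorem 2

Apply Lemma 4 with $N\ge k$ and

$$\rho=\varepsilon/4,\qquad K=\max\{m,(72k/\rho)^2\}.$$

This choice ensures $6k\omega\le K$. Let $w$ be the value supplied by Lemma 2 for $f\circ F$, and put $t=\min\{\rho,\sqrt k\}\,e^{-5\omega}$.

The ball $\mathcal B(t)\subset\mathbb R^k$ contains a cube of half-side $t/\sqrt k\le1$. Moreover, $\min\{\rho/\sqrt k,1\}\ge12/\omega$. Hence

$$\gamma_k(\mathcal B(t))\ge\Big(\frac{t}{3\sqrt k}\Big)^k\ge\Big(\frac4\omega e^{-5\omega}\Big)^k\ge2e^{-6k\omega}\ge2e^{-K}.$$

So, with probability at least $2e^{-K}$, the vector $G$ lies within $t$ of a point $g'$ with $f(F(g'))=w$. With probability at least $e^{-K}$, this happens together with (2).

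On that event $|F(g')-F(G)|\le\rho$, so $\operatorname{dist}(F(g'),S)\le3\rho<\varepsilon$. Thus $F(g')\in Z$, and $Z$ is nonempty. Furthermore,

$$\mathbb P\Big\{\operatorname{dist}(Y,Z)\le\rho+C\sqrt{K(m/\rho^2+\omega)}\Big\}\ge e^{-K}.$$

By Gaussian concentration, $\mathbb E\operatorname{dist}(Y,Z)$ exceeds this threshold by at most $\sqrt{2K}$.

It remains to simplify. We have $\sqrt K\le C(\sqrt m+k/\varepsilon)$. Since $k\le m$ and $\varepsilon\le\sqrt m$, this gives $\omega\le Cm/\varepsilon^2$. Therefore $\mathbb E\operatorname{dist}(Y,Z)\le C\sqrt{Km}/\varepsilon$, which implies (3). ∎

## Appendix D: Proofs for Section 4.2

**Proof of Lemma 5.** Suppose that, for some $i$,

$$g_i(x)>2a,\qquad|x'|-2\langle x',v_i\rangle>\sqrt n/2.\tag{10}$$

We claim that $(x,x')$ is $a$-safe. Let $|\theta|\le a$ and $z'=x'+\theta'$, and suppose $h(x+\theta)=h(z')$. Since $g_i$ is 2-Lipschitz, $g_i(x+\theta)>0$. The rays are distinct, so $g_i(z')>0$ too.

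Thus $v_i$ has the largest inner product with $z'$. Maximality of the set of vectors gives $\langle z',v_i\rangle\ge|z'|/2$. The function $|z|-2\langle z,v_i\rangle$ is 3-Lipschitz, so $|\theta'|>\sqrt n/6$, as claimed.

Next we bound the probability of (10). The cones $C_i=\{g_i>0\}$ partition $\mathbb R^n$ up to a null set, and $C_i+4av_i\subset\{g_i>2a\}$. The first condition therefore holds for some $i$ with probability at least

$$\sum_i\gamma(C_i+4av_i)=\sum_i\int_{C_i}e^{-4a\langle x,v_i\rangle-8a^2}d\gamma\ge\int e^{-4a|x|-8a^2}d\gamma\ge e^{-5a\sqrt n}.$$

The last step uses Jensen's inequality and $a\le\sqrt n/8$. Conditionally on $x$, the second condition has a probability that depends only on $n$ and tends to one. Choose $n_0$ so that it is at least $127/128$. ∎

**Proof of Theorem 3.** For (a), let

$$j=\lfloor k/2\rfloor,\qquad n=\max\{n_0,\lceil144\varepsilon'^2/j\rceil\},\qquad a=\frac1{640\sqrt n}.$$

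Then $nj\le C\varepsilon'^2\le d$. Define $f$ by applying $h$ to $j$ disjoint blocks of $n$ coordinates, padding the output with zero if $k$ is odd.

By Lemma 5, the blocks fail to be $a$-safe independently, each with probability at most $1/64$. At least half are therefore safe, except with probability $2^j64^{-j/2}=4^{-j}$. In that case a collision requires $j/4$ blocks with reference perturbation above $a$, or $j/4$ blocks with probe perturbation above $\sqrt n/6$. Consequently

$$|\theta|>\frac{j}{1280\sqrt{nj}}\ge\frac{ck}{\varepsilon'}\ge\varepsilon\qquad\text{or}\qquad|\theta'|>\frac{\sqrt{nj}}{12}\ge\varepsilon'.$$

For (b), use a single block with $n=\max\{n_0,\lceil64\varepsilon'^2\rceil\}$ and $a=\varepsilon$. Then $\varepsilon\le\varepsilon'\le\sqrt n/8\le C\varepsilon'$. A safe pair does not collide, so Lemma 5 gives the claim. ∎

## Appendix E: Proof of Theorem 1

**Upper bound.** Fix $f$ and let $R$ be the right side of (3). Let $A$ be the union of the fibers $f^{-1}(w)$ with $\mathbb E\operatorname{dist}(X,f^{-1}(w))\le R$. We claim that

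$$\gamma\{x:\operatorname{dist}(x,A)\ge\varepsilon\}\le e^{-m}.$$

Otherwise this set contains a compact $S$ with $\gamma(S)\ge e^{-m}$. Theorem 2 then gives a fiber contained in $A$ at distance less than $\varepsilon$ from $S$, a contradiction.

For every other $x$, choose $z\in A$ with $|z-x|<\varepsilon$. By Gaussian concentration, $X'$ lies within $R+\sqrt{2m}$ of the closed fiber through $z$ with probability at least $1-e^{-m}$. The set of colliding pairs is closed, so Fubini's theorem gives

$$p_f(\varepsilon,R+\sqrt{2m})\ge1-2e^{-m}\ge1-\delta.$$

Since $\sqrt m\le m/\varepsilon$, this proves (1).

**Lower bounds.** Take $\varepsilon'=c_1m/\varepsilon$ for a small universal $c_1$. If $\varepsilon\le c_1\sqrt m$, then $\varepsilon'\ge\sqrt m\ge\max\{\varepsilon,\sqrt k\}$, and Theorem 3 applies.

If $\log(1/\delta)\le k$, then $\varepsilon\varepsilon'\le2c_1k$, and part (a) gives $p_f\le1/4<1-\delta$. Otherwise $\varepsilon\varepsilon'\le2c_1\log(1/\delta)$, and part (b) gives $1-p_f\ge0.99\sqrt\delta>\delta$. In both cases $\mathsf R(\varepsilon,\delta)\ge\varepsilon'$.

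The bound on $\mathsf R(0,\delta)$ is part (a) with $\varepsilon=0$ and $\varepsilon'=c\sqrt d$. ∎
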